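\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\sq}[1]{\big\|#1\big\|_2^2}

\title{A Short Convergence Proof for Federated Learning\\
With Quantized Global Model Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lossy federated learning (LFL) algorithm of Amiri, G\"und\"uz,
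Kulkarni and Poor, whose devices run local stochastic gradient steps from an
estimate of the global model built out of quantized broadcasts. We give a short,
self-contained proof of its convergence theorem, with the same constants and for
the whole range of learning rates. One inequality, adapted from the analysis of
incremental subgradient methods, covers every local step of every device. It
telescopes, averaging preserves the resulting bound, and quantization adds a
variance term. The proof also yields a sharper bound without the data
heterogeneity term, and hence an $O(1/T)$ rate at any fixed quantization level.
\end{abstract}

\section{Introduction}

In federated learning (FL), $M$ devices keep their data to themselves and fit a
shared model $\bt\in\mathbb{R}^d$ by exchanging messages with a parameter server
(PS) \cite{McMahan}. The objective is $F=\sum_{m=1}^M p_mF_m$, where $F_m$ is the
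average loss over the finite dataset of device $m$, and $p_m$ is the fraction of
all samples held by that device. In each global iteration the devices take $\tau$
steps of stochastic gradient descent (SGD) from a common point, and the PS
averages the outcomes.

To save bandwidth from the PS to the devices, Amiri et al.\ \cite{LFL} proposed
the lossy FL (LFL) algorithm, which broadcasts only a quantized correction to the
model the devices already hold. Their main theorem bounds the mean squared
distance to the optimum for strongly convex losses. The purpose of this paper is
to prove that theorem more simply.

\paragraph{Related work}
The only earlier proof of the theorem that we know is the one in \cite{LFL}. It
expands the square of the averaged update and treats the first local step
separately from the later ones. The later steps need a lemma of their own, which
combines a bound on the squared local drift, two weighted Young inequalities, and
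a comparison with the minima of the local losses. A further lemma handles the
broadcast.

Another standard route for local SGD follows a virtual average of the local
models \cite{Stich,Li}; it is applied to quantized links in \cite{Zheng}. There
the learning rates and the bounds depend on the smoothness constant, whereas those
in the theorem of \cite{LFL} do not. Among later studies of the downlink,
\cite{Noisy} analyzes analog broadcasting and refers to \cite{LFL} for the
quantized case, while \cite{Hu} analyzes quantized corrections with decoding
failures for one exact gradient step per iteration.

The idea we use is older. Nedi\'c and Bertsekas \cite{NB} analyze a cycle of the
incremental subgradient method by comparing each loss value with the value at the
start of the cycle. The closest argument to ours is the stochastic version of Ram,
Nedi\'c and Veeravalli \cite[Lemma~3.1]{RNV}. That lemma assumes uniformly bounded
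subgradients and bounds the noise separately; we work with second moments along
the iterates, which gives the constant needed here. Bounding each device's
distance to the optimum before averaging is also a known device, used for example
in \cite{ZhangLi} for losses with a common minimizer.

\paragraph{Our contributions}
We show that these two ideas reduce the theorem of \cite{LFL} to the four
inequalities (\ref{EqInner})--(\ref{EqBroadcast}). All local steps are treated
alike, and the lemma for the later steps, with all of its ingredients listed
above, is no longer needed. No outside result is used beyond the Jensen and
Cauchy--Schwarz inequalities. We claim no novelty for the individual ideas. What
we add is their use for LFL, and the sharper bound that results.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_2$ for the Euclidean norm. For
$\bx\in\mathbb{R}^d$ we put $r(\bx)\triangleq\max_k|x_k|-\min_k|x_k|$, so that
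$0\le r(\bx)\le\|\bx\|_2$. The expectation $\E$ is over all mini-batches and all
quantizations.

\section{Lossy Federated Learning (LFL) Algorithm}

We recall the algorithm in the form covered by the theorem of \cite{LFL}, where
the broadcast is quantized and the local updates reach the PS exactly. At
iteration $t$ the PS holds $\bt(t)$ and the devices hold $\hbt(t)$. Both start
from a fixed vector $\hbt(0)=\bt(0)$.

\subsection{Global Model Broadcasting}

Let $\bQ(\cdot,q)$ be the stochastic quantizer described in
Appendix~\ref{AppQuant}, and fix a level $q_1$. For $t\ge1$, the broadcast sets
\begin{equation}\label{EqHat}
\hbt(t)=\hbt(t-1)+\bQ\big(\bu(t),q_1\big),
\qquad \bu(t)\triangleq\bt(t)-\hbt(t-1).
\end{equation}
We need the following standard property of random rounding (compare
\cite[Lemma~1]{LFL}), which is proved in Appendix~\ref{AppLemma}.

\begin{lemma}\label{LemQuant}
For every fixed $\bx\in\mathbb{R}^d$, the error $\bQ(\bx,q)-\bx$ has mean zero, and
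\[
\E\sq{\bQ(\bx,q)-\bx}\le \frac{d\,r(\bx)^2}{4q^2}.
\]
\end{lemma}

\subsection{Local Update Aggregation}

Device $m$ starts from $\bt_m^1(t)=\hbt(t)$ and, with a deterministic learning
rate $\eta(t)$, computes
\begin{equation}\label{EqLocal}
\bt_m^{i+1}(t)=\bt_m^i(t)-\eta(t)\,\bg_m^i(t),\qquad i\in[\tau].
\end{equation}
Here $\bg_m^i(t)$ is the gradient at $\bt_m^i(t)$ on a fresh, uniformly drawn
mini-batch, so that
\begin{equation}\label{EqUnbiased}
\E\big[\bg_m^i(t)\,\big|\,\bt_m^i(t)\big]=\nabla F_m\big(\bt_m^i(t)\big).
\end{equation}
The PS adds the weighted local updates to $\hbt(t)$, which gives
\begin{equation}\label{EqAverage}
\bt(t+1)=\hbt(t)-\eta(t)\sum_{m=1}^M\sum_{i=1}^{\tau}p_m\,\bg_m^i(t)
=\sum_{m=1}^M p_m\,\bt_m^{\tau+1}(t).
\end{equation}
Each of these random vectors takes finitely many values, so all the expectations
below exist.

\section{Convergence Analysis of LFL Algorithm}

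\subsection{Preliminaries}

\begin{assumption}\label{AsConvex}
There is $\mu>0$ such that, for all $m\in[M]$ and $\bv,\bw\in\mathbb{R}^d$,
\[
F_m(\bv)\ge F_m(\bw)+\langle\nabla F_m(\bw),\bv-\bw\rangle
+\frac{\mu}{2}\sq{\bv-\bw}.
\]
\end{assumption}

\begin{assumption}\label{AsMoment}
$\E\sq{\bg_m^i(t)}\le G^2$ for all $m\in[M]$, $i\in[\tau]$ and $t\ge0$.
\end{assumption}

Both follow from the hypotheses of \cite{LFL}. Smoothness, which is also assumed
there, is not needed for the theorem.

Let $\bt^*$ be the minimizer of $F$, and let $F^*=F(\bt^*)$. Data heterogeneity is
measured by $\Gamma\triangleq F^*-\sum_m p_m\min F_m\ge0$. The quantizer enters
through
\begin{equation}\label{EqEps}
\varepsilon\triangleq\sup_{t\ge1}
\frac{\E\big[r(\bu(t))^2\big]}{\E\sq{\bu(t)}}\in[0,1],
\qquad
\omega\triangleq\frac{\varepsilon d}{4q_1^2},
\end{equation}
where $0/0$ is read as $0$. Since nothing is quantized at $t=0$, we set
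$\eta(-1)=0$; any other value only enlarges the bounds below.

\subsection{Convergence Rate}

The first assertion of the next theorem is \cite[Theorem~1]{LFL}, and the second
sharpens it. Both are proved in Appendix~\ref{AppTheorem}.

\begin{theorem}\label{ThMain}
Suppose that Assumptions \ref{AsConvex} and \ref{AsMoment} hold, and that
$0<\eta(t)\le\min\{1,\frac1{\mu\tau}\}$ for all $t\ge0$. Then
\begin{equation}\label{EqMain}
\E\sq{\bt(t)-\bt^*}\le
\Big(\prod_{i=0}^{t-1}A(i)\Big)\sq{\bt(0)-\bt^*}
+\sum_{j=0}^{t-1}B(j)\prod_{i=j+1}^{t-1}A(i),
\end{equation}
where
\begin{align*}
A(i)\triangleq{}&1-\mu\eta(i)\big(\tau-\eta(i)(\tau-1)\big),\\
B(i)\triangleq{}&A(i)\Big(\frac{\eta(i-1)\tau G}{2q_1}\Big)^2\varepsilon d
+\eta^2(i)(\tau^2+\tau-1)G^2\\
&+\big(1+\mu(1-\eta(i))\big)\eta^2(i)G^2\,\frac{\tau(\tau-1)(2\tau-1)}{6}
+2\eta(i)(\tau-1)\Gamma .
\end{align*}
Moreover, (\ref{EqMain}) holds, even without the restriction $\eta(t)\le1$, when
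$A(i)$ and $B(i)$ are replaced by
\[
a(i)\triangleq1-\mu\tau\eta(i),\qquad
b(i)\triangleq\big(\omega\,a(i)\,\eta^2(i-1)+\eta^2(i)\big)\tau^2G^2 .
\]
\end{theorem}

The same argument has the following consequence, derived in
Appendix~\ref{AppCor}.

\begin{corollary}\label{CorRate}
Suppose that Assumptions \ref{AsConvex} and \ref{AsMoment} hold, and that
$0<\eta(t)\le\frac1{\mu\tau}$ for all $t\ge0$. If $\eta(t)\to0$ and
$\sum_t\eta(t)=\infty$, then $\E\sq{\bt(T)-\bt^*}\to0$ as $T\to\infty$. For
$\eta(t)=\frac{2}{\mu\tau(t+2)}$,
\[
\E\sq{\bt(T)-\bt^*}\le\frac{4(1+\omega)G^2}{\mu^2(T+1)},\qquad T\ge1 .
\]
If $F$ is also $L$-smooth, then $\E F(\bt(T))-F^*\le\frac L2\,\E\sq{\bt(T)-\bt^*}$,
so these conclusions carry over to the loss.
\end{corollary}

\paragraph{Asymptotic convergence analysis}
Convergence to the optimum for $\eta(t)=\alpha/(t+\beta)$ is stated in \cite{LFL},
but in general it does not follow from the bound with $A$ and $B$. Indeed, let
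$R(t)$ be the right side of (\ref{EqMain}), and let $c=2(\tau-1)\Gamma/(\mu\tau)$.
Then $R(t+1)=A(t)R(t)+B(t)$, with $0\le A(t)\le1$ and
$B(t)\ge c\mu\tau\eta(t)\ge c(1-A(t))$. By induction $R(t)\ge\min\{R(0),c\}$, which
is positive when $\tau>1$, $\Gamma>0$ and $\bt(0)\ne\bt^*$.
Corollary~\ref{CorRate} shows that the stated convergence is nevertheless true.

\paragraph{Choice of $\varepsilon$}
The theorem in \cite{LFL} is stated for some $\varepsilon\in[0,1]$, and its proof
takes the value (\ref{EqEps}). We use that same value, so the dependence on the
quantizer is not weakened.

\paragraph{Impact of lossy broadcasting}
An exact broadcast corresponds to $\omega=0$. Quantization therefore multiplies
the bound of Corollary~\ref{CorRate} by $1+\varepsilon d/(4q_1^2)$ and leaves its
order in $T$ unchanged.

\section{Conclusion}

The convergence theorem for LFL follows from a telescoping sum on each device, one
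average, and one variance identity. The proof is short because every local loss is
evaluated at the common starting point, where the local losses average exactly to
the global loss. The same choice removes $\Gamma$ from the bound. As in
\cite{LFL}, the analysis assumes exact links from the devices to the PS.

\appendix

\section{Stochastic quantization}\label{AppQuant}

The quantizer of \cite{LFL}, a variant of QSGD \cite{QSGD}, rounds each magnitude
at random to a grid of spacing $h=r(\bx)/q$, where $q\ge1$ is an integer. If $h=0$,
then $\bQ(\bx,q)=\bx$. Otherwise let $x_{\min}=\min_k|x_k|$, and write
$|x_k|=x_{\min}+(l_k+s_k)h$ with $l_k$ an integer and $0\le s_k<1$. The $k$-th entry
of $\bQ(\bx,q)$ is
\[
\operatorname{sign}(x_k)\big(x_{\min}+(l_k+\beta_k)h\big),
\]
where $\beta_k$ is a fresh Bernoulli variable with mean $s_k$.

\section{Proof of Lemma \ref{LemQuant}}\label{AppLemma}

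The case $h=0$ is trivial. Otherwise the $k$-th entry of the error is
$\operatorname{sign}(x_k)(\beta_k-s_k)h$. Its mean is zero, and its second moment
is $s_k(1-s_k)h^2\le h^2/4$. Summing over $k\in[d]$ proves the lemma. \qed

\section{Proof of Theorem \ref{ThMain}}\label{AppTheorem}

Let $e(t)=\E\sq{\bt(t)-\bt^*}$ and $\widehat e(t)=\E\sq{\hbt(t)-\bt^*}$. Fix
$t\ge0$, and omit the argument $t$ from $\eta$, $\hbt$, $\bt_m^i$ and $\bg_m^i$.

\paragraph{Local steps}
For every $m\in[M]$ and $i\in[\tau]$,
\begin{align}
\E\langle\bg_m^i,\bt_m^i-\bt^*\rangle
&\overset{\text{(a)}}{\ge}\E F_m(\bt_m^i)-F_m(\bt^*)\nonumber\\
&\overset{\text{(b)}}{\ge}\E F_m(\hbt)-F_m(\bt^*)
-\eta\sum\nolimits_{j=1}^{i-1}\E\langle\nabla F_m(\hbt),\bg_m^j\rangle\nonumber\\
&\overset{\text{(c)}}{\ge}\E F_m(\hbt)-F_m(\bt^*)-(i-1)\eta G^2 .\label{EqInner}
\end{align}
Here (a) uses (\ref{EqUnbiased}) and the convexity of $F_m$ at $\bt_m^i$, and (b)
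uses its convexity at $\hbt$, with $\bt_m^i-\hbt=-\eta\sum_{j<i}\bg_m^j$. Step (c)
is the Cauchy--Schwarz inequality: $\bg_m^j$ has second moment at most $G^2$, and
so does $\nabla F_m(\hbt)=\E[\bg_m^1\mid\hbt]$, by Jensen's inequality.

Subtract $\bt^*$ from (\ref{EqLocal}) and expand the squared norm. By
(\ref{EqInner}) and Assumption~\ref{AsMoment},
\begin{equation}\label{EqStep}
\E\sq{\bt_m^{i+1}-\bt^*}\le\E\sq{\bt_m^i-\bt^*}
-2\eta\big(\E F_m(\hbt)-F_m(\bt^*)\big)+(2i-1)\eta^2G^2 .
\end{equation}

\paragraph{Aggregation}
Apply the convexity of $\|\cdot\|_2^2$ to (\ref{EqAverage}), and then telescope
(\ref{EqStep}), using $\sum_{i=1}^{\tau}(2i-1)=\tau^2$ and $\sum_mp_mF_m=F$:
\begin{align}
e(t+1)\le\sum_{m=1}^Mp_m\,\E\sq{\bt_m^{\tau+1}-\bt^*}
&\le\widehat e(t)-2\eta\tau\big(\E F(\hbt)-F^*\big)+\eta^2\tau^2G^2\nonumber\\
&\le a(t)\,\widehat e(t)+\eta^2\tau^2G^2 .\label{EqRound}
\end{align}
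The last step uses $F(\hbt)-F^*\ge\frac\mu2\sq{\hbt-\bt^*}$, which holds because
$F$ is $\mu$-strongly convex and $\nabla F(\bt^*)=\boldsymbol 0$.

\paragraph{Broadcasting}
For $t\ge1$, (\ref{EqHat}) gives $\hbt(t)-\bt(t)=\bQ(\bu(t),q_1)-\bu(t)$. By
Lemma~\ref{LemQuant} this error has mean zero given $\bt(t)$ and $\hbt(t-1)$. Hence
\begin{align}
\widehat e(t)=e(t)+\E\sq{\bQ(\bu(t),q_1)-\bu(t)}
&\le e(t)+\omega\,\E\sq{\bu(t)}\nonumber\\
&\le e(t)+\omega\,\eta^2(t-1)\tau^2G^2 .\label{EqBroadcast}
\end{align}
The first inequality is Lemma~\ref{LemQuant} together with (\ref{EqEps}). The
second holds because, by (\ref{EqAverage}), $\bu(t)$ is $-\eta(t-1)\tau$ times a
convex combination of stochastic gradients. The final bound also holds at $t=0$,
where $\widehat e(0)=e(0)$.

\medskip
Since $a(t)\ge0$, we may substitute (\ref{EqBroadcast}) into (\ref{EqRound}) to get
$e(t+1)\le a(t)e(t)+b(t)$. Iterating this proves (\ref{EqMain}) with $a$ and $b$.

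Finally, let $\eta(i)\le1$ for all $i$. We have
$A(i)=a(i)+\mu\eta^2(i)(\tau-1)\ge a(i)\ge0$. The first two terms of $B(i)$
therefore add up to at least $b(i)\ge0$, and the other two are nonnegative. The
right side of (\ref{EqMain}) is nondecreasing in these nonnegative coefficients, so
(\ref{EqMain}) holds with $A$ and $B$ as well. \qed

\section{Proof of Corollary \ref{CorRate}}\label{AppCor}

Put $\gamma(t)=\mu\tau\eta(t)\in(0,1]$ and $C=(1+\omega)G^2/\mu^2$. The equality in
(\ref{EqBroadcast}) shows that $e(t)\le\widehat e(t)$, so it suffices to bound
$\widehat e$. Combining (\ref{EqBroadcast}) at time $t+1$ with (\ref{EqRound}) gives
\begin{equation}\label{EqHatRec}
\widehat e(t+1)\le(1-\gamma(t))\,\widehat e(t)+C\gamma^2(t).
\end{equation}

Let $\delta>0$. If $\gamma(t)\to0$, then $C\gamma(t)\le\delta$ for all large $t$,
and for these $t$ we have
$\widehat e(t+1)-\delta\le(1-\gamma(t))(\widehat e(t)-\delta)$. If also
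$\sum_t\gamma(t)=\infty$, every tail product of the factors $1-\gamma(t)$ vanishes,
so $\limsup_t\widehat e(t)\le\delta$. As $\delta$ is arbitrary, $\widehat e(t)\to0$.

For $\gamma(t)=2/(t+2)$ we use a weighted telescoping sum, as in \cite{LSB}.
Multiplying (\ref{EqHatRec}) by $(t+1)(t+2)$ gives
\[
(t+1)(t+2)\,\widehat e(t+1)\le t(t+1)\,\widehat e(t)+4C .
\]
Summing over $t=0,\dots,T-1$ yields $\widehat e(T)\le4C/(T+1)$. The statement about
the loss is $L$-smoothness at $\bt^*$, where $\nabla F$ vanishes. \qed

\end{document}
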